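\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[top=1.0in,bottom=1.3in,left=1.1in,right=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\was}{\mathcal{W}_2}
\newcommand{\Id}{\mathcal{I}_d}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\gau}{\mathfrak{n}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Asymptotics for Optimal Euler--Maruyama Bridge Samplers}
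\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider a Markov chain on $\R^d$ that starts from $\pi_0$ and takes $T$ Gaussian steps with a prescribed isotropic variance and arbitrary means, and a second such chain that runs backwards from a target $\pi$. The Kullback--Leibler divergence between the two path measures governs the quality of the resulting importance weights. An exact Schr\"odinger bridge makes it zero, but its Euler--Maruyama version in general does not. We determine how small it can be made by any choice of forward and backward drifts. Among samplers with control cost $o(T)$, the least divergence is $(W^2/d+o(1))/T$, where $W$ is the 2-Wasserstein distance between two laws on the real line: that of $\log\pi_0$ under $\pi_0$ and that of $\log\pi$ under $\pi$. The lower bound needs only measurable drifts and square-integrable log-densities. It is attained when $d\geq2$ and the densities are smooth, light-tailed and joined by a regular flow. For $d$-fold products of such densities on $\R$, and with no restriction on the drifts, the least number of steps that gives divergence $\varepsilon$ is $(\Delta^2/\varepsilon+o(1))\,d$, where $\Delta$ is the entropy difference per coordinate. Tuning one scalar, the ratio of the backward and forward variances, reduces this to $o(d)$. These results concern the best drifts that exist, not the cost of learning them.
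\end{abstract}
{\bf Keywords:} Annealed importance sampling; backward kernels; diffusion samplers; Euler--Maruyama scheme; normalizing constant; optimal transport; Schr\"odinger bridge.

\section{Introduction}
\subsection{Outline and literature review}
Let $\pi=\gamma/Z$ be a density on $\R^d$, where $\gamma$ can be evaluated and $Z$ is unknown. Annealed importance sampling \citep[AIS;][]{neal2001} and sequential Monte Carlo samplers \citep[SMC;][]{delmoral2006} estimate $Z$ by running a Markov chain $\Q$ from a simple density $\pi_0$, and weighting its trajectories against a chain $\PP$ that runs backwards from $\pi$. The weights are constant if $\Q=\PP$. \citet{bernton2019} observed that optimizing the two chains in turn is iterative proportional fitting, whose limit is a Schr\"odinger bridge and has this property. The kernels of the bridge can rarely be sampled. To allow flexible policies, they proposed replacing them by Euler--Maruyama kernels, whose means are learned and whose variance is fixed. Learned Gaussian means have since become the standard design \citep{doucet2022,vargas2023,vargas2024,richter2024}.

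This replacement has a cost that training cannot remove, since the time reversal of a Gaussian transition is usually not a Gaussian transition with the same variance. We ask what is left when both drifts are optimized over all functions, so that the intermediate marginals are optimized as well. The answer is a limit for every policy class and every training method.

The analyses that we know treat given dynamics. \citet{beskos2014} show that a number of steps proportional to $d$ stabilizes the weights of AIS on product targets. \citet{guo2026} bound the cost of Langevin AIS by means of the kinetic energy of the annealing path. \citet{chen2023} give a lower bound on the path-space discretization error of a particular score-based sampler. In continuous time the problem disappears, because a suitable drift gives zero variance \citep{vaikuntanathan2008}. In experiments, \citet{grenioux2026} find that first-order Gaussian kernels bring little benefit within annealing schemes whereas second-order kernels do, and \citet{gritsaev2025} obtain gains by learning separate forward and backward variances.

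We show that the optimal error has an exact leading term, and that this term depends on the target only through the law of the real random variable $\log\pi(X)$, $X\sim\pi$. The number, shape and separation of the modes matter only through that law. The lower bound comes from a conservation law for pairs of Gaussian kernels. The upper bound comes from flows that cut a density into small pieces and move them rigidly.

The remainder of this section states the problem and the main results. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:upper} the matching samplers. Section~\ref{sec:connections} treats the multi-marginal problem and describes related ideas from other fields, and Section~\ref{sec:discussion} lists what remains open. The longer proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation}
We write $[n:m]=\{n,\ldots,m\}$ and identify probability measures on $\R^d$ with their Lebesgue densities. The standard Gaussian density is $\gau$. The Euclidean and Frobenius norms are both $|\cdot|$, and $\sym A=(A+A^\top)/2$. For a density $\mu$, we let $\lambda(\mu)$ be the law of $-\log\mu(X)$ when $X\sim\mu$, and call it the \emph{spectrum} of $\mu$. Its mean is the entropy $H(\mu)$. For a law $\lambda$ on $\R$, we write $\lambda+u$ for its translate by $u$ and $\langle\lambda,\varphi\rangle=\int\varphi\,\dd\lambda$. The 2-Wasserstein distance is $\was$. Constants denoted $C$ may change from line to line.

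\subsection{Problem formulation and Euler--Maruyama samplers}
Fix $c\in\R$. A \emph{sampler} with $T$ steps and step size $h>0$ is a pair of path measures
\begin{align}
\Q(x_{0:T})&=\pi_0(x_0)\prod_{t=1}^T\Norm\big(x_t;\,a_t(x_{t-1}),\,h\Id\big),\label{eq:Q}\\
\PP(x_{0:T})&=\pi(x_T)\prod_{t=1}^T\Norm\big(x_{t-1};\,b_t(x_t),\,e^{-2c/T}h\Id\big),\label{eq:P}
\end{align}
where $a_t,b_t:\R^d\to\R^d$ are measurable. The usual choice is $c=0$. It includes the Euler--Maruyama twisted kernels of \citet[Section 2.4]{bernton2019}, for every policy and every annealing path. The parameter $c$ allows the two variances to differ slightly.

The weight $\hat Z=Z\,\dd\PP/\dd\Q$ can be computed, and we measure its quality by the divergence in either direction. On one hand, $\KL(\Q|\PP)=\log Z-\E_\Q\log\hat Z$ is the bias of $\log\hat Z$ and the usual training objective. On the other, $\KL(\PP|\Q)$ is a lower bound on the relative mean squared error of $\hat Z$, and is the quantity that determines the required sample size in \citet{chatterjee2018}.

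The \emph{control cost} of a sampler is
\begin{equation}\label{eq:cost}
\frac1{2h}\sum_{t=1}^T\Big\{\E_\Q|a_t(X_{t-1})-X_{t-1}|^2+\E_\PP|b_t(X_t)-X_t|^2\Big\}.
\end{equation}
Its forward part is the divergence of $\Q$ from a Gaussian random walk, the quantity that a Schr\"odinger bridge with Brownian reference minimizes. A sequence of samplers indexed by $T$ is \emph{diffusive} if \eqref{eq:cost} is $o(T)$, that is, if the drift is on average small compared with the noise over one step. No continuity is required, and the drifts may depend on $T$ in any way.

The upper bounds need some regularity. A positive density $\mu$ is \emph{regular} if it has moments of all orders, $\log\mu$ is smooth with derivatives of polynomial growth, and $\nabla\log\mu$ grows at most linearly. A smooth vector field $v:[0,1]\times\R^d\to\R^d$ is \emph{regular} if its first two spatial derivatives are bounded and all its derivatives have polynomial growth. We write $\Phi_s$ for its flow. The pair $(\pi_0,\pi)$ is \emph{regular} if $\pi_0$ is regular and $\pi=(\Phi_1)_\#\pi_0$ for some regular field. By Gronwall's lemma and the change of variables formula, the densities $\rho_s=(\Phi_s)_\#\pi_0$ are then regular uniformly in $s$, and all derivatives of $(s,x)\mapsto\log\rho_s(x)$ have polynomial growth.

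For example, a Gaussian $\pi_0$ forms a regular pair with the law of $G+U$, where $G$ is a nondegenerate Gaussian vector and $U$ is bounded and independent of $G$. One follows an affine flow and then the field $v_s(x)=\E[U\mid G+sU=x]$. This covers finite Gaussian mixtures with a common covariance. By the construction of \citet{moser1965}, $\pi$ may also be replaced by any smooth positive density that agrees with it outside a compact set.

\subsection{Outline of the main results}
Define
\begin{equation}\label{eq:J}
J_c(\pi_0,\pi)=\frac1d\,\was^2\big(\lambda(\pi_0)+dc,\ \lambda(\pi)\big).
\end{equation}

\begin{theorem}\label{thm:main}
The following statements hold, and remain true with $\KL(\PP|\Q)$ in place of $\KL(\Q|\PP)$.
\begin{enumerate}
\item[(i)] If $\lambda(\pi_0)$ and $\lambda(\pi)$ have finite second moments, then every diffusive sequence of samplers, with any step sizes, satisfies
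\[
\liminf_{T\to\infty}T\,\KL(\Q|\PP)\geq J_c(\pi_0,\pi).
\]
\item[(ii)] If $d\geq2$ and $(\pi_0,\pi)$ is regular, then for all $\tau,\varepsilon>0$ there is a sequence of samplers with $h=\tau/T$ and bounded control cost such that
\[
\lim_{T\to\infty}T\,\KL(\Q|\PP)\leq J_c(\pi_0,\pi)+\varepsilon.
\]
\end{enumerate}
\end{theorem}

Letting $\varepsilon\to0$ slowly in (ii) gives a diffusive sequence that attains $J_c$. The noise level $\tau$ does not affect the answer. In high dimension we obtain a sharp result without the diffusive condition.

\begin{theorem}\label{thm:product}
Let $(\mu_0,\mu_1)$ be a regular pair on $\R$, let $\tau>0$, and put $\Delta=H(\mu_1)-H(\mu_0)-c$. Let $K(d,T)$ be the infimum of $\KL(\Q|\PP)$ over all samplers from $\mu_0^{\otimes d}$ to $\mu_1^{\otimes d}$ with $T$ steps and $h=\tau/T$. Then
\[
\frac Td\,K(d,T)\longrightarrow\Delta^2\qquad\text{as }\min(d,T)\to\infty.
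\]
For fixed $\varepsilon>0$, the least $T$ with $K(d,T)\leq\varepsilon$ is $(\Delta^2/\varepsilon+o(1))\,d$ as $d\to\infty$. The same holds for $\KL(\PP|\Q)$.
\end{theorem}

With equal variances and unequal entropies, no drift therefore improves on the linear scaling of AIS. For these targets, entropy is also the only obstruction at that order: with $c=H(\mu_1)-H(\mu_0)$, a number of steps $o(d)$ suffices.

\section{Lower bounds}\label{sec:lower}
\subsection{A conservation law}
Let $q_t$ be the law of $X_t$ under $\Q$. Disintegrating both measures backwards in time gives
\begin{equation}\label{eq:chain}
\KL(\Q|\PP)=\KL(q_T|\pi)+\sum_{t=1}^T\delta_t,
\end{equation}
where $\delta_t$ is the divergence of the law of $(X_{t-1},X_t)$ under $\Q$ from $q_t(y)\Norm(x;b_t(y),e^{-2c/T}h\Id)$. After rescaling space by $h^{-1/2}$, each step has the form
\begin{equation}\label{eq:step}
q(x,y)=\mu(x)\,\gau(y-a(x)),\qquad p(x,y)=\nu(y)\,\Norm(x;b(y),\omega^2\Id),\qquad\delta=\KL(q|p),
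\end{equation}
where $\nu$ is the second marginal of $q$ and $\omega>0$.

Suppose that $\omega=1$. Up to a common translation, the spectrum of $q$ is that of $\mu$ convolved with a Gamma law, and the spectrum of $p$ is that of $\nu$ convolved with the same law. If $p=q$, deconvolution gives $\lambda(\mu)=\lambda(\nu)$. A step with constant weights therefore cannot change the spectrum. The next lemma gives the price of changing it.

\begin{lemma}\label{lem:step}
In the setting \eqref{eq:step}, let $(X,Y)\sim q$, $S=-\log\mu(X)$ and $S'=-\log\nu(Y)$. Let $\varphi:\R\to\R$ be smooth, with $\varphi$ and its first $d+2$ derivatives bounded by $B$, and put
\[
D=\E\varphi(S'+d\log\omega)-\E\varphi(S).
\]
\begin{enumerate}
\item[(i)] We have $|D|\leq C\sqrt\delta$, where $C$ depends only on $d$ and $B$.
\item[(ii)] For every $\varepsilon>0$ there is $\theta=\theta(d,B,\varepsilon)>0$ such that, if $\mu>0$ and
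\begin{equation}\label{eq:flat}
\delta\leq\theta,\qquad\E|a(X)-X|^2\leq\theta,\qquad\sup_{|z|\leq1}\|\mu(\cdot+z)-\mu\|_{L^1}\leq\theta,
\end{equation}
then $|D|\leq\sqrt{d\delta}\,\big\{(\E\varphi'(S)^2)^{1/2}+\varepsilon\big\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:step}. To first order, $D$ is the inner product of $\log(p/q)$ with a radial function of the noise $Y-a(X)$. The quadratic part of that function produces the constant in (ii), and the difficulty is to discard the parts of degree four and higher when $a$ and $b$ are only measurable. For this we use that $\log(p/q)$ is exactly the sum of a function affine in $x$ and a function affine in $y$.

\subsection{Diffusive samplers}
Part (ii) is a dual form of the statement that one step moves the spectrum by about $\sqrt{d\delta}$ at most, in the distance $\was$. In a diffusive sequence, the noise flattens $q_t$ on the scale of one step, so that \eqref{eq:flat} holds at most times. Summing over the steps gives the following result, proved in Appendix~\ref{app:sum}.

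\begin{proposition}\label{prop:sum}
Consider a sequence of samplers, whose initial densities $q_0$ may depend on $T$, for which the forward part of \eqref{eq:cost} is $o(T)$. Suppose that $q_0\to\mu$ and $q_T\to\nu$ in $L^1$, where $\lambda(\mu)$ and $\lambda(\nu)$ have finite second moments. Then $\liminf_T T\sum_t\delta_t\geq J_c(\mu,\nu)$.
\end{proposition}

Theorem~\ref{thm:main}(i) follows. Indeed, along any subsequence on which $T\,\KL(\Q|\PP)$ is bounded, \eqref{eq:chain} and Pinsker's inequality give $q_T\to\pi$ in $L^1$. Reversing time exchanges $\Q$ with $\PP$, $\pi_0$ with $\pi$, and $c$ with $-c$. It preserves \eqref{eq:J} and the diffusive condition, which gives the statement for $\KL(\PP|\Q)$.

\subsection{Arbitrary drifts}
Without any condition on the drifts we have the following bounds, which hold for every $T$ and $h$. They are proved in Appendix~\ref{app:all}.

\begin{proposition}\label{prop:all}
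Every sampler satisfies the following.
\begin{enumerate}
\item[(i)] If $f_0$ and $f_1$ are the characteristic functions of $\lambda(\pi_0)+dc$ and $\lambda(\pi)$, then
\[
\KL(\Q|\PP)\geq\frac1{2(T+1)}\sup_{k\in\R}\frac{|f_0(k)-f_1(k)|^2}{(1+k^2)^{d/2+1}}.
\]
\item[(ii)] Suppose that both entropies are finite, and put $\Delta_\pi=H(\pi)-H(\pi_0)-dc$ and $\Lambda(\alpha)=\log\int\pi^\alpha-(1-\alpha)H(\pi)$. Then, for all $\alpha>0$,
\begin{equation}\label{eq:entropy}
\alpha\,\KL(\Q|\PP)\geq(\alpha-1)\Delta_\pi-\frac{dT}2(\alpha-1-\log\alpha)-\Lambda(\alpha).
\end{equation}
\item[(iii)] If moreover $\pi$ is log-concave and $n=d(T+2)/2$, then $\KL(\Q|\PP)\geq n\,(e^{-\Delta_\pi/n}-1+\Delta_\pi/n)$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:all}
Let $d\geq2$, let $(\pi_0,\pi)$ be regular, and let $K_T$ be the infimum of $\KL(\Q|\PP)$ over all samplers with $T$ steps and $h=\tau/T$. If $\lambda(\pi)=\lambda(\pi_0)+dc$ then $K_T=o(1/T)$, and otherwise $K_T$ is of exact order $1/T$. If both densities are log-concave, then
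\[
\frac{\Delta_\pi^2}d\leq\liminf_{T\to\infty}TK_T\leq\limsup_{T\to\infty}TK_T\leq\frac{\Delta_\pi^2}d+2.
\]
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:all}(i) and (iii) with Theorem~\ref{thm:main}(ii). For the last inequality, couple the two spectra independently and use that the spectrum of a log-concave density has variance at most $d$ \citep{fradelizi2016}.
\end{proof}

\section{Optimal samplers}\label{sec:upper}
\subsection{Samplers from flows}
Let $v$ be a regular field that carries a regular $\pi_0$ to $\pi$ through the densities $\rho_s$. With $h=\tau/T$ and $s_t=t/T$, set
\begin{equation}\label{eq:ab}
\begin{aligned}
a_t(x)&=x+\tfrac h2\nabla\log\rho_{s_{t-1}}(x)+\tfrac1Tv_{s_{t-1}}(x),\\
b_t(y)&=y+\tfrac h2\nabla\log\rho_{s_t}(y)-\tfrac1Tv_{s_t}(y).
\end{aligned}
\end{equation}
When $v=\tau\nabla\log\psi$, these are the kernels of the sequential Schr\"odinger bridge sampler of \citet{bernton2019}, with the continuous-time optimal policy $\psi$ and up to the indexing of time. A Taylor expansion, given in Appendix~\ref{app:taylor}, identifies their error.

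\begin{proposition}\label{prop:taylor}
The samplers \eqref{eq:ab} have bounded control cost and satisfy $\max_t\KL(q_t|\rho_{s_t})=O(1/T)$. Both $T\,\KL(\Q|\PP)$ and $T\,\KL(\PP|\Q)$ converge to
\begin{equation}\label{eq:strain}
\mathcal E_c(v)=\int_0^1\!\!\int|\sym\nabla v_s-c\,\Id|^2\rho_s\,\dd x\,\dd s.
\end{equation}
\end{proposition}

The continuous-time multi-marginal Schr\"odinger bridge minimizes the kinetic energy $\iint|v|^2\rho$. The weights depend on a different quantity, the strain energy \eqref{eq:strain}. When $c=0$, rigid motions cost nothing, whatever their speed.

\subsection{Flows of least strain}
Along a trajectory of the flow, $-\log\rho_s$ changes at rate $\dv v$, and $(\dv v)^2\leq d\,|\sym\nabla v|^2$. Hence $\mathcal E_0(v)\geq J_0(\pi_0,\pi)$. Equality would force the flow to be conformal, which is very restrictive. The bound is nevertheless the infimum.

\begin{proposition}\label{prop:strain}
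Let $d\geq2$ and let $(\pi_0,\pi)$ be regular. The infimum of $\mathcal E_c(v)$ over regular fields that carry $\pi_0$ to $\pi$ equals $J_c(\pi_0,\pi)$.
\end{proposition}

The construction is in Appendix~\ref{app:strain}. We drain the mass from thin layers, which separates the density into small, nearly cubic pieces of equal mass. Each piece is translated and dilated to fit a piece of the target, and the pieces are matched in the order of their densities. The layers are then filled again. The large shears needed to move the pieces past each other occur where there is almost no mass. Propositions~\ref{prop:taylor} and~\ref{prop:strain} together prove Theorem~\ref{thm:main}(ii).

\subsection{Product targets}
\begin{proof}[Proof of Theorem~\ref{thm:product}]
A regular density is bounded: its logarithm varies by $O(1)$ on the ball of radius $1/(1+|x|)$ about $x$, and the mass of that ball decays faster than any power of $|x|$. By H\"older's inequality and the moment assumption, its powers of order $\alpha\in(0,1)$ are also integrable. The spectrum of $\mu_1$ thus has exponential moments near zero, and $\Lambda(\alpha)\leq Cd(\alpha-1)^2$ for $\pi=\mu_1^{\otimes d}$ and $\alpha$ near $1$. Here $\Delta_\pi=d\Delta$. Taking $\alpha=1+2\Delta/T$ in \eqref{eq:entropy} gives $(T/d)K(d,T)\geq\Delta^2-O(1/T)$, uniformly in $d$.

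For the upper bound, fix $k\geq2$ and split the coordinates into blocks with sizes in $[k:2k-1]$. Let $V$ be the sum of the variances of $\lambda(\mu_0)$ and $\lambda(\mu_1)$. On a block of size $j$ the pair of products is regular, and the independent coupling gives $J_c\leq j\Delta^2+V$. By Theorem~\ref{thm:main}(ii), for $T\geq T_0(k)$ each block has a sampler with $T\,\KL\leq j\Delta^2+V+1$. Running these independently gives $(T/d)K(d,T)\leq\Delta^2+(V+1)/k$. As $k$ is arbitrary, the limit follows.

For any $\eta>0$, it follows that $\lceil(\Delta^2/\varepsilon+\eta)d\rceil$ steps suffice when $d$ is large. If $\Delta\neq0$, then \eqref{eq:entropy} with $\alpha$ close to $1$ shows that $K(d,T)\to\infty$ for each fixed $T$. The least admissible $T$ therefore tends to infinity, and the limit gives the matching lower bound. For $\KL(\PP|\Q)$, apply \eqref{eq:entropy} to the time reversal.
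\end{proof}

\subsection{Example: linear quadratic Gaussian}
Let $d\geq2$, $c=0$, $\pi_0=\Norm(0,\Id)$ and $\pi=\Norm(m,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1,\ldots,\sigma_d$. The two spectra are translates of each other, so Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:all}(iii) give
\[
\lim_{T\to\infty}TK_T=\frac1{4d}\Big(\sum_{i}\log\sigma_i\Big)^2.
\]
With a linear reference process, Schr\"odinger bridges between Gaussians have affine velocity fields $v_s(x)=A_sx+r_s$. Along such a flow, the logarithms of the eigenvalues of the covariance have derivatives $2e_i^\top A_se_i$ for almost every $s$, where $(e_i)$ is a suitable orthonormal eigenbasis. Hence $\mathcal E_0(v)\geq\frac14\sum_i(\log\sigma_i)^2$, which exceeds the optimum unless $\Sigma$ is a multiple of the identity. In the two-dimensional example of \citet[Section 2.6]{bernton2019}, the eigenvalues are $9/14$ and $1/6$. The optimal constant is about $0.62$, whereas affine flows give at least $0.85$. If half of the eigenvalues equal $2$ and half equal $1/2$, the optimal constant is zero and affine flows give a constant proportional to $d$. Nonlinear flows thus improve on affine ones even between Gaussians.

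\section{Connections with other problems}\label{sec:connections}
\subsection{Multi-marginal bridges}
A sequential Schr\"odinger bridge must pass through given intermediate distributions. The optimal constant is then the discrete kinetic energy of the curve of spectra.

\begin{corollary}
Let $d\geq2$, $c=0$ and $0=u_0<\cdots<u_n=1$. Let $\pi^0=\pi_0,\pi^1,\ldots,\pi^n=\pi$ be such that consecutive pairs are regular. Among diffusive sequences with $h=\tau/T$ and $q_{\lfloor u_kT\rfloor}\to\pi^k$ in $L^1$ for all $k$, the infimum of $\liminf_TT\,\KL(\Q|\PP)$ is
\[
\frac1d\sum_{k=1}^n\frac{\was^2\big(\lambda(\pi^{k-1}),\lambda(\pi^k)\big)}{u_k-u_{k-1}}.
\]
\end{corollary}
\begin{proof}
For the lower bound, apply Proposition~\ref{prop:sum} on each segment and use \eqref{eq:chain}. For the upper bound, take a nearly optimal field for each pair from Proposition~\ref{prop:strain}. Change time so that it vanishes near both endpoints, which can be done with an arbitrarily small increase in energy. Rescale it to $[u_{k-1},u_k]$, concatenate, and apply Proposition~\ref{prop:taylor}.
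\end{proof}

\subsection{Finite heat baths and volume-preserving flows}
When $c=0$, the map from $X_0$ and the forward noises to $X_T$ and the backward noises is a composition of shears, and preserves volume. The $dT$ noise coordinates play the role of a heat bath with heat capacity $dT/2$. From this viewpoint, Proposition~\ref{prop:all}(ii) and (iii) are analogs of the finite-size corrections to Landauer's principle of \citet{reeb2014}. That volume-preserving maps conserve the spectrum is classical, and \citet{draxler2024} use the same obstruction to show that volume-preserving normalizing flows are not universal. Applied once to the whole path, this argument detects only the entropy at order $1/T$. The Markov property allows us to apply it at every step, and this is how the full spectrum enters \eqref{eq:J}.

\subsection{Geodesic distances}
The strain energy defines a weak Riemannian structure on densities, and Proposition~\ref{prop:strain} computes its geodesic distance between regular pairs. The distance vanishes between distinct densities with the same spectrum. This resembles the vanishing distances found by \citet{michor2005} for other weak metrics. The idea of approximating a flow by rearrangements of small cubes is familiar from the work of \citet{shnirelman1985} on incompressible fluids.

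\section{Discussion}\label{sec:discussion}
We have identified the leading error of the best diffusive sampler with Euler--Maruyama kernels, and the number of steps needed on regular product targets. The lower bounds hold however the drifts are obtained. For instance, Proposition~\ref{prop:all}(iii) says how much of the training loss on a log-concave target cannot be removed by a larger policy class.

The upper bounds are existence results. The optimal fields oscillate on small scales and need not be gradients, so they need not belong to the policy class of \citet{bernton2019}. We give no algorithm to learn them and no rate for the $o(\cdot)$ terms. Finding the true order of the number of steps when $\Delta=0$ in Theorem~\ref{thm:product} would be of interest, as would the trade-off between control cost and strain.

We have not been able to remove the diffusive condition from Theorem~\ref{thm:main}(i). Corollary~\ref{cor:all} shows that for regular pairs it does not affect whether the error has order $1/T$, and that for log-concave ones it affects the constant by at most $2$. Our construction also fails in dimension one, where pieces cannot pass each other. Finally, kernels with state-dependent covariances, such as exactly twisted kernels, and samplers with resampling are outside our setting.

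\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Expectations and the norm $\|\cdot\|_2$ refer to $q$. The noise $\xi=Y-a(X)$ is standard Gaussian and independent of $X$, and $\Gamma=|\xi|^2/2$ has the Gamma law with shape $d/2$.

\paragraph{Step 1: deconvolution.}
If $E$ is a standard exponential variable and $f,f'$ are bounded, integration by parts gives
\begin{equation}\label{eq:exp}
\E(f-f')(u+E)=f(u).
\end{equation}
Define $g(u)=\E[((1-\partial)^d\varphi)(u+\Gamma)]$ and $G=g-g'$. The sum of two independent copies of $\Gamma$ is distributed as a sum of $d$ independent exponentials, so $\E g(u+\Gamma)=\varphi(u)$. Both $G$ and $G'$ are bounded in terms of $d$ and $B$. Put
\[
\Psi(z)=z\,g\big(-\log(z/\gau(0))\big),\qquad\text{so that}\qquad\Psi'(z)=G\big(-\log(z/\gau(0))\big).
\]
Under $q$ we have $-\log(q/\gau(0))=S+\Gamma$. Under $p$, the variable $-\log(p/\gau(0))$ is $S'+d\log\omega$ plus an independent copy of $\Gamma$. Since $Y\sim\nu$ under both measures,
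\begin{equation}\label{eq:casimir}
D=\iint\{\Psi(p)-\Psi(q)\},\qquad|D|\leq\|G\|_\infty\|p-q\|_{L^1}\leq\|G\|_\infty\sqrt{2\delta}.
\end{equation}
This proves (i).

\paragraph{Step 2: linearization.}
For (ii), take any sequence of instances $(\mu,a,b,\omega,\varphi)$ with $\delta>0$ along which the three quantities in \eqref{eq:flat} tend to zero. It suffices to prove $|D|\leq\sqrt{d\delta}\,\|\varphi'(S)\|_2+o(\sqrt\delta)$.

Let $\ell=\log(p/q)$, so that $\delta=\E[e^\ell-1-\ell]$, with a nonnegative integrand. Let $\bar\ell=\ell\,1\{|\ell|\leq\delta^{1/4}\}$. For $0<\eta\leq1$, we have $e^u-1-u\geq e^{-\eta}u^2/2$ if $|u|\leq\eta$, and $e^u-1-u\geq\eta|u|/C$ otherwise. Hence
\begin{equation}\label{eq:trunc}
\|\bar\ell\|_2\leq(1+o(1))\sqrt{2\delta},\qquad\E|\ell-\bar\ell|\leq C\delta^{3/4}.
\end{equation}
As $\Psi'(z)$ and $z\Psi''(z)$ are bounded, treating separately the case $p/q\in[1/2,2]$ and its complement gives
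\[
|\Psi(p)-\Psi(q)-\Psi'(q)(p-q)|\leq C(\sqrt p-\sqrt q)^2.
\]
The integral of the right side is at most $C\delta$. Let $G_0=\varphi-\varphi'$. Since $p$ and $q$ have the same second marginal, $\E[(e^\ell-1)G_0(S')]=0$. By \eqref{eq:casimir} and \eqref{eq:trunc},
\begin{equation}\label{eq:linear}
D=\E\big[\bar\ell\,\{G(S+\Gamma)-G_0(S')\}\big]+O(\delta^{3/4}).
\end{equation}

We have $\E G(u+\Gamma)=G_0(u)$. Size-biasing adds an independent exponential to $\Gamma$, so \eqref{eq:exp} gives $\E[\Gamma G(u+\Gamma)]=\frac d2\varphi(u)$. The covariance of $G(u+\Gamma)$ and $\Gamma$ is thus $\frac d2\varphi'(u)$, and $\Gamma$ has variance $d/2$. Therefore
\begin{equation}\label{eq:hermite}
G(u+\Gamma)=G_0(u)+\varphi'(u)\Big(\Gamma-\frac d2\Big)+\sum_{|\beta|\geq4}c_\beta(u)\He_\beta(\xi),
\end{equation}
where $\He_\beta=(-1)^{|\beta|}\partial^\beta\gau/\gau$. No other terms of degree at most three occur, because the left side is radial in $\xi$. Each $c_\beta$ is bounded and Lipschitz, uniformly along the sequence. The gradient of the left side in $\xi$ has norm at most $\sqrt d\,\|G'\|_\infty$ in $L^2(\gau)$, so the terms with $|\beta|>k$ have total norm at most $C/\sqrt k$, uniformly in $u$.

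We insert \eqref{eq:hermite} in \eqref{eq:linear}. By \eqref{eq:trunc}, the middle term contributes at most $(1+o(1))\sqrt{d\delta}\,\|\varphi'(S)\|_2$ in absolute value. To treat the first term, put $q^\circ(x,y)=\mu(x)\gau(y-x)$. By \eqref{eq:flat}, $\|q-q^\circ\|_{L^1}\to0$ and $\|\mu(\cdot+z)-\mu\|_{L^1}\to0$ locally uniformly in $z$. Hence $\|\nu-\mu\|_{L^1}\to0$, and
\[
\iint|\nu(y)-\mu(x)|\,\gau(y-x)\,\dd x\,\dd y\to0.
\]
Thus $S'-S\to0$ in probability under $q^\circ$, and so also under $q$. It follows that $\|G_0(S)-G_0(S')\|_2\to0$, and this term contributes $o(\sqrt\delta)$. It remains to show, for each fixed $\beta$ with $|\beta|\geq4$, that
\begin{equation}\label{eq:goal}
\E\big[\bar\ell\,c_\beta(S)\He_\beta(\xi)\big]=o(\sqrt\delta).
\end{equation}

\paragraph{Step 3: a function orthogonal to the log-weight.}
Fix $\varepsilon'>0$ and write $\beta=\beta_1+\beta_2$ with $|\beta_1|,|\beta_2|\geq2$. For $\chi\in C_c^\infty((0,1)^d)$, $\kappa\in C_c^\infty(\R^d)$ and $R>0$, define
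\[
\vartheta(x,y)=(-1)^{|\beta_2|}\partial_x^{\beta_1}\partial_y^{\beta_2}\big\{\chi(x/R)\,\kappa(y-x)\big\}.
\]
This function has compact support. It integrates to zero against affine functions of $x$ for each $y$, and against affine functions of $y$ for each $x$. It equals $\chi(x/R)(-1)^{|\beta|}\partial^\beta\kappa(y-x)+O(1/R)$. Choose $\chi$ close to $1$ in $L^2$, then $\kappa$ equal to $\gau$ times a wide cutoff, and then $R$ large, so that
\begin{equation}\label{eq:model}
R^{-d}\int_{[0,R]^d}\int\Big|\frac{\vartheta(x,y)}{\gau(y-x)}-\He_\beta(y-x)\Big|^2\gau(y-x)\,\dd y\,\dd x\leq\varepsilon'^2.
\end{equation}
From now on $\vartheta$ is fixed.

Tile $\R^d$ by cubes $I=x_I+[0,R)^d$. Let $\bar\mu_I$ be the average of $\mu$ on $I$, and $\bar\mu$ the resulting step density. Then $\|\mu-\bar\mu\|_{L^1}\to0$ by \eqref{eq:flat}. Put
\[
E_I=\{x\in I:\ |\mu(x)/\bar\mu_I-1|\leq\eta,\ |a(x)-x|\leq\eta\},
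\]
and call $I$ good if $E_I$ fills a fraction at least $1-\eta$ of its volume. By Markov's inequality, we can let $\eta\to0$ so slowly along the sequence that the sets $E_I$ with $I$ good have total $\mu$-mass tending to one.

For a good cube and each $y$, restrict $x\mapsto\vartheta(x-x_I,y-x_I)$ to $E_I$, subtract its orthogonal projection in $L^2(E_I,\dd x)$ onto the affine functions, and extend by zero. Call the result $\vartheta_I(x,y)$. It annihilates affine functions of $x$ by construction. It still annihilates affine functions of $y$, because the projection acts only on $x$. The affine moments of the translate of $\vartheta$ over $E_I$ are the negatives of those over $I\setminus E_I$, so they are $O(\eta)$. The Gram matrix of the functions $1$ and $x-x_I$ on $E_I$ is within $O(\eta)$ of the one on $I$. The subtracted projection is therefore $O(\eta)$ uniformly. It also vanishes when $y-x_I$ lies outside a fixed compact set. Define
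\[
\Theta(x,y)=\frac1{q(x,y)}\sum_{I\text{ good}}\bar\mu_I\,c_\beta(-\log\bar\mu_I)\,\vartheta_I(x,y).
\]
Where $\vartheta_I\neq0$ we have $q=(1+O(\eta))\bar\mu_I\gau(y-x)$, and $y-x$ is bounded. Hence $\Theta$ is uniformly bounded. On $E_I$ we also have $S=-\log\bar\mu_I+O(\eta)$ and $\xi=Y-X+O(\eta)$. The remaining values of $X$ have vanishing probability, and $\xi$ is independent of $X$. So \eqref{eq:model} gives
\begin{equation}\label{eq:approx}
\limsup\|\Theta-c_\beta(S)\He_\beta(\xi)\|_2\leq C\varepsilon',
\end{equation}
where $C$ is the uniform bound on $c_\beta$.

Expanding the squares in the Gaussian densities shows that $\ell=\ell_1+\ell_2$, where
\[
\ell_1(x,y)=-\log\mu(x)-\frac{|x|^2}{2\omega^2}+\frac{|a(x)|^2}2-y\cdot a(x)
\]
is affine in $y$, and $\ell_2$ is affine in $x$. On the set where $\vartheta_I\neq0$, the function $\ell_1$ is bounded, and $\ell$ is Lebesgue integrable because $q$ is bounded below and $\E|\ell|<\infty$. Fubini's theorem therefore applies to each term, and $\iint\ell\,\vartheta_I=0$. Hence $\E[\ell\,\Theta]=0$, and $\E[\bar\ell\,\Theta]=O(\delta^{3/4})$ by \eqref{eq:trunc}. Together with \eqref{eq:approx}, this bounds the left side of \eqref{eq:goal} by $(C\varepsilon'+o(1))\sqrt{2\delta}$ in absolute value. As $\varepsilon'$ is arbitrary, \eqref{eq:goal} follows.\qed

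\subsection{Proof of Proposition~\ref{prop:sum}}\label{app:sum}
We may pass to a subsequence along which $A_T=T\sum_t\delta_t$ converges to a finite limit $A$. For laws on $\R$ with finite second moments,
\begin{equation}\label{eq:HJ}
\tfrac12\was^2(\lambda,\lambda')=\sup_\varphi\big\{\langle\lambda',\varphi(1,\cdot)\rangle-\langle\lambda,\varphi(0,\cdot)\rangle\big\},
\end{equation}
where $\varphi(s,u)$ ranges over smooth functions on $[0,1]\times\R$ that are bounded with all their derivatives and satisfy $\partial_s\varphi+\frac12(\partial_u\varphi)^2\leq0$. This is Kantorovich duality written with the Hopf--Lax formula \citep{villani2003}. One may take $\varphi$ smooth because mollifying a bounded Lipschitz solution gives a subsolution, by Jensen's inequality.

Fix such a $\varphi$ and $\varepsilon>0$. Put $\varphi_t=\varphi(t/T,\cdot)$ and $\lambda_t=\lambda(q_t)-dct/T$. Let $\tilde q_t$ be the law of $h^{-1/2}X_t$. Rescaling only translates spectra, so Lemma~\ref{lem:step}, applied with $\mu=\tilde q_{t-1}$, $\omega=e^{-c/T}$ and a translate of $\varphi_t$, bounds $D_t=\langle\lambda_t-\lambda_{t-1},\varphi_t\rangle$. Call $t\geq2$ good if \eqref{eq:flat} holds for this step, with the $\theta$ given by the lemma. Note that $\tilde q_{t-1}>0$ for $t\geq2$.

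We claim that all but $o(T)$ steps are good. The numbers $e_t=h^{-1}\E_\Q|a_t(X_{t-1})-X_{t-1}|^2$ have sum $o(T)$, and so do the $\delta_t$. The first two conditions therefore fail $o(T)$ times. For the third, we use $\|\gau(\cdot+z)-\gau\|_{L^1}\leq|z|$, which gives $\|\tilde q_t-\tilde q_{t-1}*\gau\|_{L^1}\leq\sqrt{e_t}$. Comparing $\tilde q_t$ with $\tilde q_{t-k}*\Norm(0,k\Id)$, we obtain for $t\geq k$
\[
\sup_{|z|\leq1}\|\tilde q_t(\cdot+z)-\tilde q_t\|_{L^1}\leq\frac1{\sqrt k}+2\sum_{j=t-k+1}^t\sqrt{e_j}.
\]
Fix $k\geq4/\theta^2$. Since $\sum_t\sqrt{e_t}=o(T)$, the right side exceeds $\theta$ only $o(T)$ times. This proves the claim.

Let $m_t=\langle\lambda_{t-1},(\varphi_t')^2\rangle$. For good $t$,
\[
D_t\leq\sqrt{d\delta_t m_t}+\varepsilon\sqrt{d\delta_t}\leq\frac{dT\delta_t}2+\frac{m_t}{2T}+\varepsilon\sqrt{d\delta_t}.
\]
For the other steps $D_t\leq C\sqrt{\delta_t}$, and these terms sum to $o(1)$ by the Cauchy--Schwarz inequality. For every $t$, the inequality satisfied by $\varphi$ gives $\langle\lambda_{t-1},\varphi_t-\varphi_{t-1}\rangle\leq-m_t/(2T)+O(T^{-2})$. Summing over $t$,
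\[
\langle\lambda_T,\varphi_T\rangle-\langle\lambda_0,\varphi_0\rangle\leq\frac d2A_T+\varepsilon\sqrt{dA_T}+o(1).
\]
If $f$ and $f'$ are bounded, then $z\mapsto zf(-\log z)$ is Lipschitz, so $\rho\mapsto\langle\lambda(\rho),f\rangle$ is continuous in $L^1$. The left side therefore converges to $\langle\lambda(\nu)-dc,\varphi(1,\cdot)\rangle-\langle\lambda(\mu),\varphi(0,\cdot)\rangle$. Letting $\varepsilon\to0$ and using \eqref{eq:HJ} gives $A\geq J_c(\mu,\nu)$.\qed

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}
(i) The argument leading to \eqref{eq:casimir} applies to $\varphi(u)=e^{iku}$, with $g(u)=(1-ik)^{d/2}e^{iku}$ and $|G|=(1+k^2)^{(d+2)/4}$. Step $t$ thus changes the characteristic function of $\lambda(q_t)-dct/T$ by at most $|G|\sqrt{2\delta_t}$. The map $z\mapsto z^{1-ik}$ has Lipschitz constant at most $|G|$, so replacing $q_T$ by $\pi$ changes it by at most $|G|\sqrt{2\KL(q_T|\pi)}$. Add these $T+1$ terms, and use the Cauchy--Schwarz inequality and \eqref{eq:chain}.

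(ii) We may assume that $\KL(\Q|\PP)<\infty$. Let $\Gamma$ and $\Gamma'$ be half the sums of squares of the standardized residuals in \eqref{eq:Q} and \eqref{eq:P}, and put $U=-\log\pi(X_T)+\Gamma'$. Then $\log(\dd\Q/\dd\PP)=U+\log\pi_0(X_0)-\Gamma-dc$, so that
\[
\E_\Q U=\KL(\Q|\PP)+H(\pi_0)+dT/2+dc.
\]
Under $\PP$, the variable $\Gamma'$ is Gamma with shape $dT/2$ and is independent of $X_T\sim\pi$. The Gibbs variational inequality gives
\[
(1-\alpha)\E_\Q U\leq\KL(\Q|\PP)+\log\E_\PP e^{(1-\alpha)U}=\KL(\Q|\PP)+\log\int\pi^\alpha-\frac{dT}2\log\alpha.
\]
Combining the two displays gives \eqref{eq:entropy}.

(iii) \citet{fradelizi2016} prove that $\Lambda(\alpha)\leq d(\alpha-1-\log\alpha)$ for all $\alpha>0$ when $\pi$ is log-concave. Insert this in \eqref{eq:entropy} and take $\alpha=e^{\Delta_\pi/n}$.\qed

\subsection{Proof of Proposition~\ref{prop:taylor}}\label{app:taylor}
Write $L(s,x)=\log\rho_s(x)$ and $\epsilon=T^{-1/2}$. The drifts grow at most linearly, so every moment of $X_t$ is bounded uniformly in $t$ and $T$, under both $\Q$ and $\PP$. In particular the control cost is bounded.

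Consider one step under $\Q$, with $s=s_{t-1}$, $x=X_{t-1}$ and
\[
y=X_t=x+\epsilon^2\big(v+\tfrac\tau2\nabla L\big)(s,x)+\epsilon\sqrt\tau\,\xi.
\]
The backward residual $\xi'=(b_t(y)-x)/\sqrt h$ is
\[
\xi'=\xi+\frac\epsilon{\sqrt\tau}\Big\{v(s,x)-v(s+\epsilon^2,y)+\frac\tau2\nabla L(s,x)+\frac\tau2\nabla L(s+\epsilon^2,y)\Big\}.
\]
We have $\sigma:=\log(\dd\Q/\dd\PP)=\sum_t\sigma_t$, with
\[
\sigma_t=L(s,x)-L(s+\epsilon^2,y)+\tfrac12\big(e^{2c\epsilon^2}|\xi'|^2-|\xi|^2\big)-dc\epsilon^2.
\]
This is a smooth function of $\epsilon$ whose derivatives are bounded by polynomials in $|x|$ and $|\xi|$. Up to terms of order $\epsilon^3$, with all derivatives evaluated at $(s,x)$,
\begin{align*}
L(s+\epsilon^2,y)-L(s,x)&=\epsilon\sqrt\tau\,\xi\cdot\nabla L+\epsilon^2\big\{\partial_sL+v\cdot\nabla L+\tfrac\tau2|\nabla L|^2+\tfrac\tau2\xi^\top\nabla^2L\,\xi\big\},\\
\tfrac12(|\xi'|^2-|\xi|^2)&=\epsilon\sqrt\tau\,\xi\cdot\nabla L+\epsilon^2\big\{-\xi^\top\nabla v\,\xi+\tfrac\tau2|\nabla L|^2+\tfrac\tau2\xi^\top\nabla^2L\,\xi\big\}.
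\end{align*}
The continuity equation reads $\partial_sL+v\cdot\nabla L=-\dv v$. With $A_t=\sym\nabla v(s,x)-c\,\Id$, we get
\[
\sigma_t=-\epsilon^2(\xi^\top A_t\xi-\tr A_t)+\epsilon^3o_t+\epsilon^4r_t,
\]
where $o_t$ and $r_t$ have bounded moments of all orders. The coefficient $o_t$ is odd in $\xi$, because $\sigma_t$ is invariant under $(\epsilon,\xi)\mapsto(-\epsilon,-\xi)$. The first two terms are thus martingale differences. By Burkholder's inequality, $\E_\Q|\sigma|^3=O(T^{-3/2})$, and the last two terms sum to $O(1/T)$ in $L^2$. Hence
\[
\E_\Q\sigma^2=\frac2{T^2}\sum_t\E_\Q|A_t|^2+O(T^{-3/2}).
\]
The same expansion backwards in time gives the same two estimates under $\PP$. There the noise carries an extra factor $e^{-c\epsilon^2}$, which is even in $\epsilon$ and changes the displacement only at order $\epsilon^3$.

Now $\KL(\Q|\PP)=\E_\Q[\sigma+e^{-\sigma}-1]$, and $|\sigma+e^{-\sigma}-1-\sigma^2/2|\leq|\sigma|^3(1+e^{-\sigma})$. The expectation of this bound is $\E_\Q|\sigma|^3+\E_\PP|\sigma|^3$. Therefore
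\[
T\,\KL(\Q|\PP)=\frac1T\sum_t\E_\Q|A_t|^2+O(T^{-1/2}).
\]
The same estimates, applied to the first $t$ steps with target $\rho_{s_t}$, show that $\KL(q_t|\rho_{s_t})=O(1/T)$ uniformly in $t$. As $\nabla v$ is bounded and continuous, the right side converges to $\mathcal E_c(v)$. The argument for $\KL(\PP|\Q)$ is symmetric.\qed

\subsection{Proof of Proposition~\ref{prop:strain}}\label{app:strain}
A field $\tilde v$ carries $\pi_0$ to the law of $e^{-c}X$, $X\sim\pi$, if and only if $v_s(x)=cx+e^{cs}\tilde v_s(e^{-cs}x)$ carries $\pi_0$ to $\pi$. This correspondence preserves regularity and gives $\mathcal E_c(v)=\mathcal E_0(\tilde v)$. The spectrum of the rescaled target is $\lambda(\pi)-dc$. We may therefore take $c=0$, in which case the lower bound was shown before the statement of the proposition.

For a regular pair $(\mu,\nu)$, let $\mathcal D(\mu,\nu)$ be the infimum of the length $\int_0^1(\int|\sym\nabla v_s|^2\rho_s)^{1/2}\dd s$ over regular fields that carry $\mu$ to $\nu$. Smooth changes of time show that $\mathcal D$ is symmetric, that it satisfies the triangle inequality, and that $\mathcal D^2$ is the infimum of $\mathcal E_0$. We must prove that
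\begin{equation}\label{eq:want}
\mathcal D(\pi_0,\pi)\leq d^{-1/2}\,\was(\lambda(\pi_0),\lambda(\pi)).
\end{equation}

\paragraph{Tools.}
Let $\Omega$ be a bounded connected Lipschitz domain, and let $r_\Omega$ be the distance to its boundary. For every $f\in L^2(\Omega)$ with mean zero there is $m\in H_0^1(\Omega;\R^d)$ such that
\begin{equation}\label{eq:bog}
\dv m=f,\qquad\|\nabla m\|_{L^2}+\|m/r_\Omega\|_{L^2}\leq C_\Omega\|f\|_{L^2},
\end{equation}
and $m\in C_c^\infty(\Omega)$ if $f\in C_c^\infty(\Omega)$. This is Bogovskii's theorem \citep[Section III.3]{galdi2011} together with Hardy's inequality \citep{opic1990}. By scaling, $C_\Omega$ is bounded over all boxes whose sides are within a factor $2$ of each other.

Let $\rho^0,\rho^1$ be regular densities and let $m\in C_c^\infty$ satisfy $\dv m=\rho^0-\rho^1$. As in \citet{moser1965}, the field $m/\rho^u$ transports $\rho^u=(1-u)\rho^0+u\rho^1$. Hence, for $0\leq u_0<u_1\leq1$,
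\begin{equation}\label{eq:moser}
\mathcal D(\rho^{u_0},\rho^{u_1})\leq\int_{u_0}^{u_1}\bigg(2\int\frac{|\nabla m|^2}{\rho^u}+2\int\frac{|m|^2|\nabla\rho^u|^2}{(\rho^u)^3}\bigg)^{1/2}\dd u.
\end{equation}
If $u_0>0$, then $\rho^0$ need only be smooth and nonnegative. The bound extends to compactly supported $m\in H^1$: mollify $m$, and correct its divergence by \eqref{eq:bog} on a large ball. The corrected fields converge to $m$ in $H^1$.

\paragraph{Step 1: the tails.}
Let $v$ be a regular field from $\pi_0$ to $\pi$. Take $\chi\in C_c^\infty$ equal to $1$ on the unit ball, and put $v^R_s(x)=(1-\chi(x/R))v_s(x)$. This field is regular, and its gradient is bounded uniformly in $R\geq1$ because $v$ grows at most linearly. Its flow fixes the ball of radius $R$ pointwise, and agrees with the flow of $v$ outside a larger ball. It thus carries $\pi_0$ to a density $\mu$ that equals $\pi$ outside a compact set. Along its trajectories, the strain and the change in log-density are bounded, and both vanish if $|x|\leq R$. So $\mathcal D(\pi_0,\mu)$ and $\was(\lambda(\pi_0),\lambda(\mu))$ are at most $C\pi_0(|x|>R)^{1/2}$, which tends to zero.

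It is therefore enough to prove \eqref{eq:want} for regular densities $\mu,\nu$ that agree outside a compact set. Put $W=\was(\lambda(\mu),\lambda(\nu))$ and fix $\varepsilon>0$. Choose a cube $K=[-R,R]^d$ so large that $\mu=\nu$ outside $K$, that $\mu(K^c)\leq\varepsilon^2$, and that the laws of $-\log\mu$ under $\mu(\cdot\mid K)$ and of $-\log\nu$ under $\nu(\cdot\mid K)$ are within $\was$-distance $W+\varepsilon$.

\paragraph{Step 2: boxes of equal mass.}
Let $w=\mu(K)/N=\nu(K)/N$. We claim that $K$ can be partitioned into $N$ axis-parallel boxes of $\mu$-mass $w$, with centers $p_i$ and sides $r_{ij}$, such that as $N\to\infty$
\begin{equation}\label{eq:sides}
r_{ij}=(1+o(1))\,(w/\mu(p_i))^{1/d}\qquad\text{uniformly in }i\in[1:N],\ j\in[1:d].
\end{equation}
To slice a box of mass $nw$ into $k$ parts along an axis will mean to cut it into slabs of masses $\lfloor n/k\rfloor w$ or $\lceil n/k\rceil w$. First slice $K$ into $k$ parts along the first axis, slice each part into $k$ along the second, and so on. As $\mu$ is bounded above and below on $K$, for large $N$ the resulting cells have sides between $1/(Ck)$ and $C/k$. On each cell, $\mu$ varies by a factor $1+O(1/k)$. In a cell with center $p$ and sides $L_j$, put $r=(w/\mu(p))^{1/d}$. Slice successively along the axes $j<d$ into $\lceil L_j/r\rceil$ parts, and cut each resulting column into boxes of mass $w$. The mass of every slab and column, divided by $w$, tends to infinity with $N$, so rounding has no effect in the limit. The first $d-1$ sides of each box are thus $r(1+O(1/k)+o(1))$. So is the last, since the mass is $w$. Letting $k\to\infty$ slowly proves \eqref{eq:sides}.

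Partition $K$ in the same way for $\nu$, with centers $p_i'$ and sides $r_{ij}'$. Number both families by increasing density at the centers. Since the monotone coupling is optimal on $\R$, \eqref{eq:sides} gives, for large $N$,
\begin{equation}\label{eq:dilation}
\Big(\sum_{i=1}^Nw\sum_{j=1}^d\log^2\frac{r_{ij}'}{r_{ij}}\Big)^{1/2}\leq\frac{W+2\varepsilon}{\sqrt d}.
\end{equation}

\paragraph{Step 3: cutting.}
For $M>R$, attach to the top face of $K$ the box $B=[-M,M]^{d-1}\times[R,R+4M]$. Let $\Omega_0$ be the complement of $K\cup B$ in a larger open cube. It is a connected Lipschitz domain. By a cell we now mean $\Omega_0$, the interior of $B$, or the interior of one of the $N$ boxes for $\mu$. We define a smooth density $F\geq0$ that gives each cell the same mass as $\mu$ does, equals $\mu$ outside the large cube, and vanishes near the boundaries of $B$ and of the $N$ boxes.

Take $\zeta\in C_c^\infty((0,1)^d)$ with $0\leq\zeta\leq2$, $\int\zeta^4=1$ and $|\nabla\zeta|\leq C/r_{(0,1)^d}$. With $C$ fixed, $\zeta^4$ can be made arbitrarily close to $1$ in $L^2$. On the $i$th box, let $F$ be $w$ times the image of the density $\zeta^4$ under the increasing diagonal affine map onto that box. On $B$ and on $\Omega_0$, let $F=\mu\,\zeta_0^4\,(1+\epsilon_0f_0)$. Here $\zeta_0$ cuts off a thin layer along $\partial B\cup\partial K$ and satisfies $|\nabla\zeta_0|\leq C/r_\Omega$, the function $f_0\geq0$ is a fixed bump inside the cell, and $\epsilon_0$ restores the mass. As the layer shrinks, $\epsilon_0\to0$ and $F\to\mu$ in $L^2$ on these two cells.

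On every cell $\Omega$,
\begin{equation}\label{eq:gradF}
\mu\geq1/C,\qquad|\nabla\mu|\leq C/r_\Omega,\qquad|\nabla F|\leq CF^{3/4}/r_\Omega.
\end{equation}
On the small boxes the constant does not depend on $N$, $\zeta$ or $M$. On $B$ and $\Omega_0$ it does not depend on the width of the layer. For $F_u=(1-u)F+u\mu$ with $0<u\leq1$, we get $F_u\geq u/C$ and $|\nabla F_u|^2\leq C(F_u^{3/2}+u^2)/r_\Omega^2$. Therefore
\[
\frac1{F_u}\leq Cu^{-3/2},\qquad\frac{|\nabla F_u|^2}{F_u^3}\leq\frac{Cu^{-3/2}}{r_\Omega^2}.
\]
Solve $\dv m=F-\mu$ in each cell by \eqref{eq:bog}, and apply \eqref{eq:moser}. Since $u^{-3/4}$ is integrable at zero, we have for all $\eta\in(0,1)$
\begin{equation}\label{eq:cut}
\mathcal D(F_\eta,\mu)\leq C_K\|F-\mu\|_{L^2(K)}+C_M\|F-\mu\|_{L^2(K^c)}.
\end{equation}
Define $F'$ from the boxes for $\nu$, with the same $\zeta$ and with $F'=F$ outside $K$. Then \eqref{eq:cut} also holds for $\nu$ and $F'_\eta=(1-\eta)F'+\eta\nu$.

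We choose the parameters in the following order. First fix $N$ and $\zeta$ so that \eqref{eq:dilation} holds and the first term in \eqref{eq:cut} is at most $\varepsilon$ for both densities. Then fix $M$ as required in Step 4. Then take the layer so thin that the second term is at most $\varepsilon$.

\paragraph{Step 4: moving the pieces.}
Inside $K\cup B$, the density $F$ consists of $N$ small pieces and one large piece, with disjoint compact supports. We move each piece by affine maps.
\begin{enumerate}
\item Compress the large piece vertically by a factor $2$ towards the top face of $B$. Its mass is at most $\varepsilon^2$, so the length of this motion is at most $\varepsilon\log2$, whatever $M$ is. This empties a cube $B^-$ of side $2M$ directly above $K$.
\item Translate all the small pieces upwards together, until the center of $K$ reaches the center of $B^-$, which we now take as the origin.
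\item Translate the $i$th piece along the segment from $p_i$ to $Lp_i$, simultaneously for all $i$, for some $L\geq1$. Two boxes with disjoint interiors are separated along one of the axes, so the supports stay disjoint.
\item Since $d\geq2$, there are smooth paths $p_i(u)$, $u\in[0,1]$, from $p_i$ to $p_i'$ that are pairwise distinct at every $u$. Move the $i$th piece so that its box has center $Lp_i(u)$ and sides $r_{ij}^{1-u}(r_{ij}')^u$. If $L$ is large, the boxes stay disjoint. The length of this motion is the left side of \eqref{eq:dilation}.
\item Perform the first three motions in reverse for the boxes of $\nu$.
\end{enumerate}
We choose $M$ so large that motions 3 and 4, and the reverse of motion 3, take place inside $B^-$. Translations have no strain, and the final density is $F'$.

The supports remain disjoint compact subsets of the interior of $K\cup B$. With cutoffs, we extend their velocities to a smooth field supported in that interior, and we call its final map $\Phi$. This field does not depend on $\eta$. It carries $F_\eta$ to $\tilde F_\eta=(1-\eta)F'+\eta\,\Phi_\#\mu$, and the component of mass $\eta$ adds $O(\sqrt\eta)$ to the length. Thus
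\begin{equation}\label{eq:move}
\mathcal D(F_\eta,\tilde F_\eta)\leq\frac{W+2\varepsilon}{\sqrt d}+2\varepsilon\log2+O(\sqrt\eta).
\end{equation}

\paragraph{Step 5: the remaining mass.}
The function $\Phi_\#\mu-\nu$ is smooth, has compact support and has mean zero. It is therefore the divergence of some $m\in C_c^\infty$ that does not depend on $\eta$. Apply \eqref{eq:moser} between $\tilde F_\eta$ and $F'_\eta$ with the flux $\eta m$. On the support of $m$ we have $|\nabla F'|\leq C(F')^{3/4}$, so that $\rho^u\geq\eta/C$ and $|\nabla\rho^u|^2\leq C\{(\rho^u)^{3/2}+\eta^2\}$. The expression under the square root in \eqref{eq:moser} is then at most $C\eta^{2}\eta^{-3/2}$, and $\mathcal D(\tilde F_\eta,F'_\eta)=O(\eta^{1/4})$.

We now pass from $\mu$ to $\nu$ through $F_\eta$, $\tilde F_\eta$ and $F'_\eta$, and let $\eta\to0$. By \eqref{eq:cut} and \eqref{eq:move},
\[
\mathcal D(\mu,\nu)\leq\frac{W+2\varepsilon}{\sqrt d}+(4+2\log2)\,\varepsilon.
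\]
As $\varepsilon$ is arbitrary, this proves \eqref{eq:want}.\qed

\end{document}
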